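\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\DeclareMathOperator{\rank}{rank}
\def\R{\mathbb{R}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\E{\mathbf{E}}\def\G{\mathbf{G}}\def\mS{\mathbf{S}}\def\T{\mathbf{T}}
\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}\def\e{\mathbf{e}}\def\zero{\mathbf{0}}
\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}\def\vp{\mathbf{p}}\def\vq{\mathbf{q}}
\def\Xs{\mathbf{X}^\star}\def\rs{r^\star}\def\Gt{\widetilde{\mathbf{G}}}
\def\cH{\mathcal{H}}\def\cM{\mathcal{M}}\def\cP{\mathcal{P}}
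\def\mPi{\bm{\Pi}}\def\bs{\bm{\sigma}}\def\bt{\bm{\tau}}

\begin{document}
\title{The Global Geometry of Low-rank Matrix Recovery beyond the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank matrix is often recovered by minimizing $f(\U\V^\top)$ over two factors with $r$ columns. If $f$ has a critical point of rank $\rs\le r$, this unregularized problem is known to have a benign landscape when the restricted condition number of $f$ is below $1+2\sqrt{r/\rs}$. That bound is sharp, but one large Hessian eigenvalue is enough to violate it. We replace it with a sharp threshold that depends on the whole restricted Hessian spectrum. The threshold also gives the optimal number of negative eigenvalues at every non-optimal critical point, and it contains the known bound as the case of a flat spectrum and one negative eigenvalue. In particular, if $f$ has condition number at most $2$ apart from $k$ eigenvalues of arbitrary size, then $r=\rs+k$ columns suffice, and fewer do not in general. The guarantees carry over to distributed optimization and to matrix sensing with arbitrarily correlated Gaussian measurements.
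\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimation tasks call for minimizing a smooth cost $f(\X)$ over $n\times m$ matrices of small rank. Following Burer and Monteiro~\cite{bm}, one usually works with $g(\U,\V)=f(\U\V^\top)$, where the factors have $r$ columns. The landscape of $g$ is called \emph{benign} if every critical point is a global minimum or a strict saddle, that is, a point where the Hessian has a negative eigenvalue.

Li, Li, Zhu, Tang and Wakin~\cite[Theorem~III.1]{li} proved that $g$ is benign if $f$ has a critical point of rank at most $r$ and is $(2r,4r)$-restricted strongly convex and smooth with condition number $\kappa=\beta/\alpha\le 3/2$. Their theorem removed the balancing regularizer used in~\cite{zhu}. Here we weaken its hypothesis and strengthen its conclusion, in both cases beyond the later improvements that we now recall.

\subsection{How Far Can The Condition Number Go?}

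Ha, Liu and Barber~\cite{ha} raised the bound to $\kappa<2$. For positive semidefinite factorizations and a solution of rank $\rs\le r$, Zhang~\cite{zhang} found the condition
\begin{equation}
\kappa<1+2\sqrt{r/\rs}.
\label{eq:known}
\end{equation}
Ouyang, Pong and Yue~\cite{opy} obtained the same threshold for rectangular matrices with a positive nuclear norm penalty. McRae and Zhang~\cite{mz} proved it, with error bounds, for every nonnegative penalty. Their result includes $g$ and is, to our knowledge, the strongest existing form of the theorem in~\cite{li}. These works also show that \eqref{eq:known} cannot be improved if only $\kappa$ is known.

In another direction, McRae~\cite{mcrae} treats quadratic costs whose upper curvature bound holds only on the tangent space at the solution, provided that $\beta/\alpha<6/(\sqrt5+2)$. That hypothesis and ours are not comparable. In all of these results, a single direction of very large curvature can make the guarantee void.

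\subsection{How Much Do The Largest Eigenvalues Matter?}

Such directions arise, for instance, when measurements are strongly correlated. We therefore replace the smoothness constant $\beta$ with a sequence $\beta_1\ge\beta_2\ge\cdots$, where $\beta_k$ bounds the $k$th largest restricted eigenvalue of $\nabla^2f$. For every such sequence and every $\ell\ge0$, Theorem~\ref{thm:main} gives a threshold below which all non-optimal critical points of $g$ have more than $\ell$ negative eigenvalues. Theorem~\ref{thm:sharp} gives counterexamples above it. Three consequences are as follows.
\begin{itemize}
\item If $k\ge1$ eigenvalues are arbitrary and the others have condition number $\kappa>1$, the exact worst-case requirement for a benign landscape is
\begin{equation}
r\ \ge\ \rs+\max_{1\le q\le\rs}\left\{\lfloor k/q\rfloor+\left(\kappa^2/4-1\right)q\right\},
\label{eq:outliers}
\end{equation}
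where $q$ ranges over integers. For $\kappa\le2$ this reads $r\ge\rs+k$.
\item If $\beta_k=\alpha(1+Kk^{-\gamma})$ with $K\ge1$ and $\gamma>1/2$, the required number of columns has order $\rs+K^{2/(1+2\gamma)}$. Condition~\eqref{eq:known} asks for $r>K^2\rs/4$.
\item Under the classical assumption, we determine the least possible number of negative eigenvalues for every $\kappa>1$. For $\kappa<3$, and hence in the setting of~\cite{li}, it is $r-\rs+1$.
\end{itemize}

A small example shows the effect of one large eigenvalue.

\begin{Example}[One stiff direction]
Let $\Xs=\e_2\e_2^\top$ and $\Y=\X-\Xs$, and for $L\ge2$ put
\[
f(\X)=\tfrac12\|\Y\|_F^2+\tfrac14Y_{11}Y_{22}+\tfrac L2(Y_{12}+Y_{21})^2 .
\]
The Hessian has one eigenvalue $1+2L$, and the others lie in $[3/4,5/4]$. For $r=1$, the pair $(\e_1/2,\e_1/2)$ is a spurious local minimum (Lemma~\ref{lem:block} with $a=3/4$, $b=5/4$, $\sigma_1=1/4$, $\tau_1=15/16$). If $L=100$, condition~\eqref{eq:known} needs more than $17{,}000$ columns. By \eqref{eq:outliers}, two columns give a benign landscape for all $L$, $n$ and $m$.
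\end{Example}

Section~\ref{sec:prob} sets up the centralized and distributed problems. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:sensing} applies them to matrix sensing, and Section~\ref{sec:conc} records what remains open.

\section{Problem Formulation}
\label{sec:prob}

Throughout, $f:\R^{n\times m}\to\R$ is twice continuously differentiable, $1\le\rs\le r$ are integers, and $d\doteq r-\rs$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $x_+=\max\{x,0\}$. The \emph{centralized} problem is
\begin{equation}
\operatorname*{minimize}_{\U\in\R^{n\times r},\,\V\in\R^{m\times r}}\ g(\U,\V)\doteq f(\U\V^\top).
\label{eq:cen}
\end{equation}
Write $\X=\U\V^\top$ and $\G=\nabla f(\X)$. The pair $(\U,\V)$ is critical exactly when $\G\V=\zero$ and $\G^\top\U=\zero$. In a direction $\D=(\D_\U,\D_\V)$,
\begin{equation}
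\nabla^2g(\U,\V)[\D,\D]=2\langle\G,\D_\U\D_\V^\top\rangle+\nabla^2f(\X)[\mPi,\mPi],
\qquad \mPi\doteq\D_\U\V^\top+\U\D_\V^\top .
\label{eq:hess}
\end{equation}
The \emph{index} of a critical point is the number of negative eigenvalues of the Hessian, counted with multiplicity. Equivalently, it is the largest dimension of a subspace on which the Hessian is negative definite. Strict saddles are the critical points of index at least one.

In the \emph{distributed} problem of~\cite{li,dist}, the columns of $\X=[\X_1\cdots\X_J]$ are divided among $J$ agents and $f(\X)=\sum_jf_j(\X_j)$. Given positive symmetric weights on the edges of a connected graph $\mathcal G$, the agents solve
\begin{equation}
\operatorname*{minimize}_{\{\U^j\},\{\V_j\}}\ \sum_{j=1}^Jf_j(\U^j\V_j^\top)+\sum_{(i,j)\in\mathcal G}w_{i,j}\|\U^j-\U^i\|_F^2 .
\label{eq:dis}
\end{equation}
We seek lower bounds on the index of the non-optimal critical points of both problems.

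\section{Main Results}
\label{sec:main}

\subsection{Landscape of The Centralized Problem}

Our hypothesis is a restricted form of the max--min description of eigenvalues.

\begin{Definition}
\label{def:profile}
Let $\beta_1\ge\beta_2\ge\cdots\ge\alpha>0$. The function $f$ has \emph{restricted spectral profile} $(\alpha,\{\beta_k\})$ if the following hold at every $\X$ of rank at most $r+\rs$.
\begin{itemize}
\item[(a)] $\nabla^2f(\X)[\D,\D]\ge\alpha\|\D\|_F^2$ whenever $\rank(\D)\le r+\rs$.
\item[(b)] For each $k\ge1$, every $k$-dimensional linear space of matrices of rank at most $r+\rs$ contains some $\D\ne\zero$ with $\nabla^2f(\X)[\D,\D]\le\beta_k\|\D\|_F^2$.
\end{itemize}
\end{Definition}

For $k=1$, part (b) is ordinary restricted smoothness. Thus the assumption of~\cite{li} implies the \emph{flat} profile $\beta_k\equiv\beta$. Any upper bound on the $k$th largest eigenvalue of $\nabla^2f(\X)$ is a valid $\beta_k$. The eigenvectors may vary with $\X$, and $f$ need not be convex.

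The threshold is the value of a problem in at most $r+\rs$ scalar variables. For nonnegative vectors $\bs,\bt$ and $b>0$, let
\[
N_b(\bs,\bt)\doteq\#\{(i,j):\tau_j>b\,\sigma_i\}.
\]

\begin{Definition}
\label{def:theta}
A \emph{pair} consists of nonnegative vectors $\bs\in\R^{d+s}$ and $\bt\in\R^s\setminus\{\zero\}$, for some $1\le s\le\rs$. For an integer $\ell\ge0$, it is \emph{$\ell$-admissible} if $N_{\beta_k}(\bs,\bt)\le\ell+k-1$ for all $k\ge1$. Put
\[
\Theta_\ell=\Theta_\ell(r)\doteq\min\left\{\frac{\|\bs\|}{\|\bt\|}:(\bs,\bt)\text{ is $\ell$-admissible}\right\},
\qquad
\theta\doteq\frac12\left(\frac1\alpha-\frac1{\beta_1}\right).
\]
\end{Definition}

Admissibility says that the $(\ell+k)$th largest ratio $\tau_j/\sigma_i$ is at most $\beta_k$. The minimum is attained, because for each $s$ the admissible pairs with $\|\bt\|=1$ form a nonempty closed set. Some minimizer has all $\tau_j>0$, since a zero entry of $\bt$ can be deleted together with any entry of $\bs$. Section~\ref{sec:explicit} gives explicit forms of the condition in the next theorem.

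\begin{Theorem}
\label{thm:main}
Let $f$ have restricted spectral profile $(\alpha,\{\beta_k\})$, and suppose that $\theta<\Theta_\ell$.
\begin{itemize}
\item[(i)] If $f$ has a critical point $\Xs$ with $\rank(\Xs)\le\rs$, then every critical point of $g$ is a global minimum with $\U\V^\top=\Xs$ or has index at least $\ell+1$.
\item[(ii)] Whether or not such an $\Xs$ exists, let $\mu\in(0,\alpha)$ satisfy $(\alpha-\mu)^{-1}-(\beta_1+\mu)^{-1}\le2\Theta_\ell$. Then every critical point of $g$ of index at most $\ell$ satisfies
\[
\|\U\V^\top-\Z\|_F\le\frac{\sqrt{r+\rs}}{\mu}\,\|\nabla f(\Z)\|
\qquad\text{for all $\Z$ with }\rank(\Z)\le\rs .
\]
\end{itemize}
\end{Theorem}

Several ingredients of the proof come from earlier work. The descent direction of~\cite{ha} couples the smallest singular value of $\X$ with the largest one of $\G$. For $f(\X)=\|\X-\X_0\|_F^2$, Trager, Kohn and Bruna~\cite{tkb} express the index as a count of pairs of singular values. Compression to a subspace of low-rank matrices and the secant inequality in Step~4 are used in~\cite{opy}, and Step~3 is related to the hard thresholding bounds of~\cite{lb}. What we add is to use all the couplings at once and to compare their number with the spectrum of $\nabla^2f$ at every level $\beta_k$.

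\begin{proof}
We first prove (ii). Fix $\Z$ and a critical point $(\U,\V)$ of index at most $\ell$, and put $\E=\X-\Z$.

\smallskip
\noindent{\bf Step 1: Orthogonal factors and compression}

For invertible $\T$, the linear change of variables $(\U,\V)\mapsto(\U\T,\V\T^{-\top})$ preserves $\X$, $g$, criticality and the index. We use it to reach a classical normal form in three moves. First make $\U=[\U_1\ \zero]$ with $\U_1$ having orthonormal columns, and split $\V=[\V_1\ \V_2]$ accordingly. Next, $\T=\left[\begin{smallmatrix}\mathbf I&\zero\\ \C&\mathbf I\end{smallmatrix}\right]$ fixes $\U$ and $\V_1$ and replaces $\V_2$ with $\V_2-\V_1\C^\top$, so we can arrange $\V_1^\top\V_2=\zero$. Finally, a block diagonal orthogonal $\T$ diagonalizes $\V_1^\top\V_1$ and $\V_2^\top\V_2$.

We may therefore assume that the columns $\vu_1,\dots,\vu_r$ of $\U$ are mutually orthogonal, and likewise the columns $\vv_1,\dots,\vv_r$ of $\V$. Some may be zero. Set $\sigma_i=\|\vu_i\|\|\vv_i\|$.

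Let $\cM$ be the space of matrices with column space in the range of $[\U\ \Z]$ and row space in the range of $[\V\ \Z^\top]$, and let $\cP$ be the orthogonal projection onto $\cM$. The space $\cM$ contains $\X$ and $\Z$, and its elements have rank at most $r+\rs$. By Definition~\ref{def:profile}, for each $\Y\in\cM$ the restriction of the form $\nabla^2f(\Y)$ to $\cM$ has all eigenvalues in $[\alpha,\beta_1]$, and at most $k-1$ of them exceed $\beta_k$.

Put $\Gt=\cP\G$. Criticality gives $\Gt\V=\zero$ and $\Gt^\top\U=\zero$. Hence, in a compact singular value decomposition
\[
-\Gt=\sum_{j=1}^{\rho}\tau_j\vp_j\vq_j^\top,\qquad\tau_1\ge\dots\ge\tau_\rho>0,
\]
we have $\vp_j\perp\vu_i$ and $\vq_j\perp\vv_i$ for all $i,j$. The sum is empty if $\Gt=\zero$.

\smallskip
\noindent{\bf Step 2: Counting negative directions}

Fix $k$ and let $I=\{(i,j):\tau_j>\beta_k\sigma_i\}$. We claim that
\begin{equation}
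|I|\le\ell+k-1.
\label{eq:count}
\end{equation}
The infimum of $a^2\|\vv_i\|^2+a^{-2}\|\vu_i\|^2$ over $a>0$ is $2\sigma_i$, also when $\vu_i$ or $\vv_i$ vanishes. So there are $a_i>0$ with
\[
\beta_k\left(a_i^2\|\vv_i\|^2+a_i^{-2}\|\vu_i\|^2\right)<2\tau_j\qquad\text{for all }(i,j)\in I .
\]
To $\mathbf c\in\R^I$ assign, linearly and injectively, the direction
\[
\D_\U=\sum_{I}c_{ij}a_i\,\vp_j\e_i^\top,\qquad\D_\V=\sum_Ic_{ij}a_i^{-1}\vq_j\e_i^\top .
\]
Since $\D_\U\D_\V^\top\in\cM$, we have $\langle\G,\D_\U\D_\V^\top\rangle=\langle\Gt,\D_\U\D_\V^\top\rangle=-\sum_I\tau_jc_{ij}^2$. Moreover,
\[
\mPi=\sum_Ic_{ij}\left(a_i\vp_j\vv_i^\top+a_i^{-1}\vu_i\vq_j^\top\right)\in\cM ,
\]
and all the matrices $\vp_j\vv_i^\top$ and $\vu_i\vq_j^\top$ are mutually orthogonal. Require $\mPi$ to be orthogonal to those eigenvectors of $\nabla^2f(\X)$ on $\cM$ whose eigenvalues exceed $\beta_k$. This imposes at most $k-1$ linear conditions on $\mathbf c$. For every $\mathbf c\ne\zero$ that meets them, \eqref{eq:hess} gives
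\[
\nabla^2g(\U,\V)[\D,\D]\le\sum_Ic_{ij}^2\left[\beta_k\left(a_i^2\|\vv_i\|^2+a_i^{-2}\|\vu_i\|^2\right)-2\tau_j\right]<0 .
\]
The index is thus at least $|I|-(k-1)$, which proves \eqref{eq:count}.

\smallskip
\noindent{\bf Step 3: Distance to the matrices of rank $\rs$}

Put $\alpha'=\alpha-\mu$, $\beta'=\beta_1+\mu$, $z=\frac12(1/\alpha'+1/\beta')$ and $\theta'=\frac12(1/\alpha'-1/\beta')$. Then $\theta'\le\min\{\Theta_\ell,z\}$. By Step~1, the nonzero singular values of $\X-z\Gt$ are the nonzero entries of the list
\[
\sigma_1,\dots,\sigma_r,\ z\tau_1,\dots,z\tau_\rho .
\]
Remove the $\rs$ largest entries. We may take these to be $z\tau_1,\dots,z\tau_s$ together with $\rs-s$ of the $\sigma_i$, for some $0\le s\le\rs$. The remaining $\sigma_i$ form a vector $\bs'$ of length $d+s$. If $s\ge1$, then $(\bs',(\tau_1,\dots,\tau_s))$ is $\ell$-admissible by \eqref{eq:count}. In all cases, $\|\bs'\|^2\ge\Theta_\ell^2\sum_{j\le s}\tau_j^2$. As $\rank(\Z)\le\rs$, the Eckart--Young theorem yields
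\begin{equation}
\|\E-z\Gt\|_F^2=\|(\X-z\Gt)-\Z\|_F^2\ge\|\bs'\|^2+z^2\sum_{j>s}\tau_j^2\ge\theta'^2\|\Gt\|_F^2 .
\label{eq:ey}
\end{equation}

\smallskip
\noindent{\bf Step 4: The secant inequality}

Let $\nu=(\beta_1+\alpha)/2$ and $\omega=(\beta_1-\alpha)/2$. Expanding the squares shows that
\[
\alpha'\beta'\left(\|\E-z\Gt\|_F^2-\theta'^2\|\Gt\|_F^2\right)
=\langle\Gt-\alpha'\E,\Gt-\beta'\E\rangle
=\|\Gt-\nu\E\|_F^2-(\omega+\mu)^2\|\E\|_F^2 .
\]
Hence \eqref{eq:ey} says that $\|\Gt-\nu\E\|_F\ge(\omega+\mu)\|\E\|_F$. On the other hand, $\Gt-\cP\nabla f(\Z)=\overline{\cH}\E$, where $\overline{\cH}=\int_0^1\cP\nabla^2f(\Z+t\E)\cP\,dt$ is self-adjoint on $\cM$ with spectrum in $[\alpha,\beta_1]$. Therefore $\|\Gt-\cP\nabla f(\Z)-\nu\E\|_F\le\omega\|\E\|_F$. By the triangle inequality,
\[
\mu\|\E\|_F\le\|\cP\nabla f(\Z)\|_F\le\sqrt{r+\rs}\,\|\nabla f(\Z)\| ,
\]
which is (ii).

For (i), a suitable $\mu$ exists because $\theta<\Theta_\ell$. Taking $\Z=\Xs$ in (ii) shows that index at most $\ell$ forces $\U\V^\top=\Xs$. Such a point is a global minimum, since Taylor's formula and Definition~\ref{def:profile}(a) give
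\begin{equation}
f(\Y)\ge f(\Xs)\qquad\text{whenever }\rank([\Y\ \Xs])\le r+\rs .
\label{eq:global}
\end{equation}
\end{proof}

\subsection{Sharpness of The Threshold}

The threshold cannot be improved, even if the eigenvalue bounds hold with no restriction on rank.

\begin{Theorem}
\label{thm:sharp}
Suppose that $\min\{n,m\}\ge r+\rs$ and that $\beta_k>\alpha$ for all $k$.
\begin{itemize}
\item[(i)] If $\theta>\Theta_\ell(r)$, there is a $C^\infty$ function $f$ with the following properties. At every point, the $k$th largest eigenvalue of $\nabla^2f$ lies in $[\alpha,\beta_k]$ for each $k\le nm$. The minimizer of $f$ has rank $\rs$. The function $g$ has a non-optimal critical point of index at most $\ell$, which for $\ell=0$ is a local minimum.
\item[(ii)] If $\theta\ge\Theta_0(r+1)$, there is a quadratic $f$ with Hessian eigenvalues exactly $\beta_1,\dots,\beta_{nm-1},\alpha$ and a minimizer of rank $\rs$, such that $g$, with $r$ columns, has a spurious local minimum.
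\end{itemize}
\end{Theorem}

We start from a diagonal configuration that generalizes the examples of~\cite{zhang} and~\cite[Example~2]{mz}. Let $0<a<b$, and let $(\bs,\bt)$ be a pair with all $\tau_j>0$ and
\begin{equation}
\|\bs\|=\tfrac12(1/a-1/b)\|\bt\| .
\label{eq:tight}
\end{equation}
Define additional numbers $\sigma_i=2\max_j\tau_j/a$ for $d+s<i\le r$, and put
\[
\X_0=\sum_{i\le r}\sigma_i\e_i\e_i^\top,\qquad
\mS=\sum_{i\le d+s}\sigma_i\e_i\e_i^\top,\qquad
\G=-\sum_{j\le s}\tau_j\e_{r+j}\e_{r+j}^\top,
\]
\[
\E=\mS+\tfrac12(1/a+1/b)\G,\qquad\Xs=\X_0-\E .
\]
Then $\rank(\Xs)=\rs$ and $\X_0\ne\Xs$. Let $\U_0$ and $\V_0$ both have $i$th column $\sqrt{\sigma_i}\,\e_i$, so that $\U_0\V_0^\top=\X_0$. The matrices
\[
\B^\pm_{ij}=\frac{\e_{r+j}\e_i^\top\pm\e_i\e_{r+j}^\top}{\sqrt2}\quad(i\le r,\ j\le s),\qquad
\C^\pm=\frac1{\sqrt2}\left(\frac{\G}{\|\G\|_F}\pm\frac{\mS}{\|\mS\|_F}\right)
\]
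are orthonormal. Complete them to an orthonormal basis of $\R^{n\times m}$.

\begin{Lemma}
\label{lem:block}
Let $\cH$ be diagonal in this basis with all eigenvalues at least $a$, and let $h_{ij}$ be its eigenvalue at $\B^+_{ij}$.
\begin{itemize}
\item[(a)] If the eigenvalues at $\C^+$ and $\C^-$ are $a$ and $b$, respectively, then $\cH\E=\G$.
\item[(b)] If $\nabla f(\X_0)=\G$ and $\nabla^2f(\X_0)=\cH$, then $(\U_0,\V_0)$ is a critical point of $g$ of index at most $\#\{(i,j):i\le d+s,\ \tau_j>h_{ij}\sigma_i\}$. It is a local minimum if $\tau_j<h_{ij}\sigma_i$ for all $i\le d+s$ and all $j$.
\end{itemize}
\end{Lemma}

\begin{proof}
For (a), condition \eqref{eq:tight} gives $\cH^{-1}\G=\|\G\|_F(\C^+/a+\C^-/b)/\sqrt2=\E$.

For (b), clearly $\G\V_0=\zero$ and $\G^\top\U_0=\zero$. Put $\xi^\pm_{ij}=((\D_\U)_{r+j,i}\pm(\D_\V)_{r+j,i})/\sqrt2$. Then $\langle\mPi,\B^+_{ij}\rangle=\sqrt{\sigma_i}\,\xi^+_{ij}$ and $2\langle\G,\D_\U\D_\V^\top\rangle=\sum_{i,j}\tau_j[(\xi^-_{ij})^2-(\xi^+_{ij})^2]$. If $\mPi_\perp$ is the component of $\mPi$ orthogonal to all the $\B^+_{ij}$, then
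\[
\nabla^2g(\U_0,\V_0)[\D,\D]\ge\sum_{i\le r,\,j\le s}(h_{ij}\sigma_i-\tau_j)(\xi^+_{ij})^2+a\|\mPi_\perp\|_F^2 .
\]
The coefficients with $i>d+s$ are positive, so the bound on the index follows.

Suppose that all coefficients are positive. Then $\rank(\X_0)=r$, and the Hessian is positive whenever $\mPi\ne\zero$. Let $\mathcal W$ be a complement of the kernel of $\D\mapsto\mPi$. On the slice $(\U_0,\V_0)+\mathcal W$, the function $g$ has a local minimum at $(\U_0,\V_0)$. The map $\D\mapsto\mPi$ takes $\mathcal W$ isomorphically onto the tangent space at $\X_0$ of the manifold of rank-$r$ matrices. By the inverse function theorem, every product $\U\V^\top$ near $\X_0$ is also the product of a point of the slice near $(\U_0,\V_0)$. So $(\U_0,\V_0)$ is a local minimum of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Choose $\lambda>1$ so close to $1$ that $a=\lambda\alpha$ and $b_k=\beta_k/\lambda$ satisfy $a<b_k$ for $k\le nm$, and $\lambda\Theta_\ell<\frac12(1/a-1/b_1)$. Take a minimizing pair with all $\tau_j>0$. Multiply $\bs$ by $\lambda$, and then add a common positive constant to its entries so that \eqref{eq:tight} holds with $b=b_1$. Order the positions $(i,j)$ with $i\le d+s$ by decreasing $\tau_j/\sigma_i$. The ratio in position $\ell+k$, if that position exists, is now strictly less than $b_k$.

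Define two operators as in Lemma~\ref{lem:block}, both with eigenvalues $b_1,\dots,b_{nm-1},a$. The operator $\cH_0$ has $h_{ij}=b_k$ in position $\ell+k$. The operator $\cH_1$ has eigenvalue $a$ at $\C^+$ and $b_1$ at $\C^-$. The unused eigenvalues are assigned arbitrarily. Since the special orthogonal group is connected, there is a smooth path $\cH(t)$ of self-adjoint operators with this same spectrum, equal to $\cH_0$ for $t\le0$ and to $\cH_1$ for $t\ge1$.

We traverse this path slowly, using a standard logarithmic cutoff. With $\Y=\X-\X_0$ and $\epsilon>0$, set $f(\X_0)=0$ and otherwise
\[
f(\X)=\langle\G,\Y\rangle+\tfrac12\langle\Y,\cH(t(\Y))\Y\rangle,\qquad
t(\Y)=2+\epsilon\log\frac{\|\Y\|_F}{\|\E\|_F}.
\]
This function is quadratic with Hessian $\cH_0$ near $\X_0$, and quadratic with Hessian $\cH_1$ near $\Xs$. Thus it is smooth, $\nabla f(\X_0)=\G$, and $\nabla f(\Xs)=\G-\cH_1\E=\zero$ by Lemma~\ref{lem:block}(a).

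For $\|\D\|_F=1$, the first two derivatives of $t$ along $\D$ satisfy $|\dot t|\le\epsilon/\|\Y\|_F$ and $|\ddot t|\le\epsilon/\|\Y\|_F^2$. Also,
\[
\nabla^2f(\X)[\D,\D]=\langle\D,\cH(t)\D\rangle+2\dot t\langle\D,\cH'(t)\Y\rangle
+\tfrac12\dot t^{\,2}\langle\Y,\cH''(t)\Y\rangle+\tfrac12\ddot t\langle\Y,\cH'(t)\Y\rangle .
\]
As $\cH'$ and $\cH''$ are bounded, $\nabla^2f(\X)$ differs from $\cH(t(\Y))$ by $O(\epsilon)$ in operator norm, uniformly in $\X$. Since $a>\alpha$ and $b_k<\beta_k$, Weyl's inequality gives the required eigenvalue bounds for small $\epsilon$. In particular, $f$ is strongly convex and $\Xs$ is its only minimizer. Lemma~\ref{lem:block}(b), applied to $\cH_0$, proves (i).

(ii) Take a pair attaining $\Theta_0(r+1)$ with all $\tau_j>0$. All $\sigma_i$ are positive because $N_{\beta_1}=0$. Delete the smallest $\sigma_i$. This gives a pair for $r$ columns with $\|\bs\|<\theta\|\bt\|$, and it lowers every positive count $N_b$ by at least one. Hence $N_{\beta_{k+1}}\le k-1$ for all $k\ge1$. Add a positive constant to the entries of $\bs$ to obtain \eqref{eq:tight} with $a=\alpha$ and $b=\beta_1$. The $k$th largest ratio is then less than $\beta_{k+1}$.

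Let $\cH$ have eigenvalue $\alpha$ at $\C^+$, eigenvalue $\beta_1$ at $\C^-$, and $h_{ij}=\beta_{k+1}$ in position $k$. Assign the remaining prescribed eigenvalues arbitrarily. Both parts of Lemma~\ref{lem:block} apply to $f(\X)=\frac12\langle\X-\Xs,\cH(\X-\Xs)\rangle$.
\end{proof}

For $\ell=0$, smaller dimensions can be covered as well. If $s\ge1$ in Step~3, then \eqref{eq:count} with $k=1$ makes every $\sigma_i$ positive, so $s\le\min\{n,m\}-r$. The construction above uses only $r+s$ rows and columns. After adding this restriction on $s$ to Definition~\ref{def:theta}, with $\min\emptyset=\infty$, Theorems~\ref{thm:main} and~\ref{thm:sharp}(i) hold for $\ell=0$ and all $n,m$. For a flat profile, this is the dependence on dimension found in~\cite{opy} for the penalized problem.

\subsection{Explicit Forms of The Threshold}
\label{sec:explicit}

In this subsection, $f$ is assumed to have a critical point of rank at most $\rs$, and counterexamples are claimed for $\min\{n,m\}\ge r+\rs$. For $c\ge0$, define
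\[
\iota(c)\doteq\min_{1\le q\le\rs}\ q\left(d+q-\lfloor cq\rfloor\right)_+ .
\]

\begin{Lemma}
\label{lem:count}
Every pair with $b^2\|\bs\|^2\le c\|\bt\|^2$ satisfies $N_b(\bs,\bt)\ge\iota(c)$.
\end{Lemma}

\begin{proof}
Let $P(t)=\#\{i:b^2\sigma_i^2>t\}$ and $Q(t)=\#\{j:\tau_j^2>t\}$. The integral of $P-cQ$ over $[0,\max_j\tau_j^2)$ is at most $b^2\|\bs\|^2-c\|\bt\|^2\le0$. So for some $t$ in this interval, $P(t)\le\lfloor cq\rfloor$, where $q=Q(t)\in\{1,\dots,s\}$. At least $d+q-\lfloor cq\rfloor$ indices $i$ then have $b^2\sigma_i^2\le t$. Each of them is counted in $N_b$ with all $q$ indices $j$ for which $\tau_j^2>t$.
\end{proof}

\begin{Corollary}[Exact index]
\label{cor:index}
Among all $f$ with flat profile $\beta_k\equiv\beta=\kappa\alpha$, where $\kappa>1$, the least index of a non-optimal critical point of $g$ is exactly $\iota\big((\kappa-1)^2/4\big)$. It is attained by a quadratic $f$. This number equals $r-\rs+1$ for $\kappa<3$, and it is positive exactly when \eqref{eq:known} holds.
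\end{Corollary}

\begin{proof}
Put $c=(\kappa-1)^2/4=\beta^2\theta^2$. If $\ell<\iota(c)$, Lemma~\ref{lem:count} shows that no $\ell$-admissible pair has $\|\bs\|\le\theta\|\bt\|$. Theorem~\ref{thm:main} then gives the lower bound.

For attainment, let $q$ attain $\iota(c)$ and take $\bt=(1,\dots,1)\in\R^q$. Let $\bs$ have $\min\{\lfloor cq\rfloor,d+q\}$ entries equal to $1/\beta$ and the rest zero. Then $N_\beta=\iota(c)$ and $\|\bs\|\le\theta\|\bt\|$. Increase the entries of $\bs$ until equality holds, which cannot increase $N_\beta$. Apply Lemma~\ref{lem:block} with $a=\alpha$ and $b=\beta$ to $f(\X)=\frac12\langle\X-\Xs,\cH(\X-\Xs)\rangle$, where $\cH$ equals $\alpha$ at $\C^+$ and $\beta$ elsewhere.

If $c<1$, the term $q=1$ in $\iota(c)$ equals $d+1$, and no term is smaller. In general, $\iota(c)>0$ means that $d+q>cq$ for all $q\le\rs$, that is, $c<r/\rs$.
\end{proof}

\begin{Corollary}[Outlying eigenvalues]
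\label{cor:outliers}
Fix $k\ge1$ and $\kappa>1$. The landscape of $g$ is benign for every $f$ having a profile with $\beta_{k+1}\le\kappa\alpha$, whatever the values of $\beta_1,\dots,\beta_k$, if and only if \eqref{eq:outliers} holds. For $\kappa\le2$, this is the condition $r\ge\rs+k$.
\end{Corollary}

\begin{proof}
Put $c=(\kappa\alpha\theta)^2<\kappa^2/4$. If \eqref{eq:outliers} holds, then for every $q\le\rs$ the integer $d+q-\lfloor k/q\rfloor$ exceeds $cq$. Hence $d+q-\lfloor cq\rfloor\ge\lfloor k/q\rfloor+1$, and $\iota(c)>k$. Every $0$-admissible pair has $N_{\kappa\alpha}\le k$. Lemma~\ref{lem:count} therefore gives $\Theta_0>\theta$, and Theorem~\ref{thm:main} applies.

If \eqref{eq:outliers} fails at $q$, then $h=(d+q-\lfloor k/q\rfloor)_+<\kappa^2q/4$. Take $\beta_1=\dots=\beta_k=L\ge\kappa\alpha$, and let all later terms equal $\kappa\alpha$. Let $\bt=(1,\dots,1)\in\R^q$, and let $\bs$ have $h$ entries equal to $1/(\kappa\alpha)$ and the rest equal to $1/L$. Then $N_L=0$ and $N_{\kappa\alpha}\le k$, so the pair is $0$-admissible. As $L\to\infty$, we have $\|\bs\|/\|\bt\|\to\sqrt{h/q}/(\kappa\alpha)<1/(2\alpha)$ and $\theta\to1/(2\alpha)$. For large $L$, Theorem~\ref{thm:sharp}(i) gives a spurious local minimum.

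For $\kappa\le2$, the maximum in \eqref{eq:outliers} lies in $(k-1,k]$, which gives the last claim.
\end{proof}

The error bound is also unaffected by the outliers. If $\kappa<2$ and $r\ge\rs+k$, then $\iota(c)>k$ for every $c<1$, so $\Theta_0\ge1/(\kappa\alpha)$. Theorem~\ref{thm:main}(ii) then holds with $\ell=0$ and $\mu=\alpha(1-\kappa/2)$.

Now fix an arbitrary profile. Deleting an entry of $\bs$ shows that $\Theta_0(r)$ is nondecreasing in $r$. Let $r_c$ be the least $r\ge\rs$ with $\theta<\Theta_0(r)$. Theorem~\ref{thm:main} applies with $\ell=0$ for all $r\ge r_c$. Under the hypotheses of Theorem~\ref{thm:sharp}, there are quadratic counterexamples for all $\rs\le r\le r_c-2$.

\begin{Corollary}[General profiles]
\label{cor:general}
If $\rs=1$, then $\Theta_\ell(r)^2=\sum_{k=1}^{r-\ell}\beta_k^{-2}$. For any $\rs$, let $t_0$ be the least integer $t\ge\rs$ with $\theta^2\sum_{j=1}^{\rs}\beta_{jt}^2<t$, where $jt$ denotes the product. Then
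\[
t_0\le r_c\le2t_0+\rs-2<3t_0 .
\]
\end{Corollary}

\begin{proof}
Sort $\bs$ increasingly and $\bt$ decreasingly. For $\rs=1$ and $\tau_1=1$, admissibility says exactly that $\sigma_{\ell+k}\ge1/\beta_k$ for $1\le k\le r-\ell$. This gives the formula.

For the lower bound, take $s=\rs$, all $\sigma_i=1$, and $\tau_j=\beta_{jr}$. Then $N_{\beta_k}\le r\cdot\#\{j\ge1:jr<k\}\le k-1$. Thus $\Theta_0(r)^2\le r/\sum_j\beta_{jr}^2$, and $\theta<\Theta_0(r)$ implies $r\ge t_0$.

For the upper bound, let $t=t_0$ and $r=2t+\rs-2$, and take any $0$-admissible pair. The vector $\bs$ has at least $2t-1$ entries, so $\|\bs\|^2\ge t\sigma_t^2$. Also $\tau_j\le\beta_{jt}\sigma_t$, since otherwise $N_{\beta_{jt}}\ge jt$. Hence $\Theta_0(r)^2\ge t/\sum_{j\le\rs}\beta_{jt}^2>\theta^2$.
\end{proof}

For example, let $\beta_k=\alpha(1+Kk^{-\gamma})$ with $K\ge1$ and $\gamma>1/2$. Then $1/4\le\alpha\theta\le1/2$, and $\theta^2\sum_j\beta_{jt}^2$ is comparable to $\rs+K^2t^{-2\gamma}$. So $r_c$ is comparable to $\rs+K^{2/(1+2\gamma)}$, with constants that depend only on $\gamma$.

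\subsection{Landscape of The Distributed Problem}

\begin{Corollary}
\label{cor:dist}
Let $f=\sum_jf_j$ satisfy the hypotheses of Theorem~\ref{thm:main}(i). Then every critical point of \eqref{eq:dis} has $\U^1=\dots=\U^J$, and it is a global minimum of \eqref{eq:dis} or has index at least $\ell+1$.
\end{Corollary}

\begin{proof}
Exact consensus is due to~\cite{dist}; we include a short argument. Along the curve $t\mapsto(\{t\U^j\},\{\V_j/t\})$, the first sum in \eqref{eq:dis} is constant and the second is multiplied by $t^2$. At a critical point the second sum must therefore vanish, and connectivity gives consensus.

On the subspace $\U^1=\dots=\U^J$, the objective equals $g$. So the point is critical for $g$, and its index in \eqref{eq:dis} is at least its index in \eqref{eq:cen}. If the latter is at most $\ell$, then $\U^j\V_j^\top=\Xs_j$ for all $j$. Apply \eqref{eq:global} to the matrix obtained from $\Xs$ by replacing block $j$ with any matrix of rank at most $r$. This shows that $\Xs_j$ minimizes $f_j$ among such matrices. Every term of \eqref{eq:dis} is thus at its minimum.
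\end{proof}

\section{Matrix Sensing Results}
\label{sec:sensing}

We now verify Definition~\ref{def:profile} in a random model whose restricted condition number can be arbitrarily large. Let $\A_1,\dots,\A_p$ be independent centered Gaussian $n\times m$ matrices with a common covariance operator $\bm\Sigma$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_{nm}>0$, and put $\lambda_k=\lambda_{nm}$ for $k>nm$. Consider
\[
f(\X)=\frac1{2p}\sum_{i=1}^p\left(\langle\A_i,\X\rangle-y_i\right)^2 .
\]

\begin{Proposition}
\label{prop:gauss}
For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. If $p\ge C_\delta\,r(n+m)$, then with probability at least $1-2e^{-r(n+m)}$, the function $f$ has restricted spectral profile $\alpha=(1-\delta)\lambda_{nm}$, $\beta_k=(1+\delta)\lambda_k$.
\end{Proposition}

\begin{proof}
Write $M=r(n+m)$, and let $C$ denote absolute constants. The Hessian form is $p^{-1}\sum_i\langle\A_i,\D\rangle^2$.

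\smallskip
\noindent{\bf Upper bounds}

We use the following inequality from~\cite{lmpv}. Let $\W$ be a standard Gaussian matrix with $p$ rows, and let $T$ be a bounded set of Gaussian width $w(T)$. With probability at least $1-e^{-u^2}$,
\[
\sup_{\mathbf x\in T}\big|\|\W\mathbf x\|-\sqrt p\,\|\mathbf x\|\big|\le C\Big(w(T)+u\sup_{\mathbf x\in T}\|\mathbf x\|\Big).
\]
Let $K_k$ be the set of matrices of unit Frobenius norm and rank at most $2r$ that are orthogonal to the first $k-1$ eigenvectors of $\bm\Sigma$. Every $k$-dimensional space in Definition~\ref{def:profile}(b) meets $K_k$, so we may ignore any $k$ for which $K_k$ is empty. The map $\bm\Sigma^{1/2}$ has norm at most $\sqrt{\lambda_k}$ on the span of $K_k$. The Sudakov--Fernique inequality therefore gives $w(\bm\Sigma^{1/2}K_k)\le\sqrt{\lambda_k}\,w(K_k)\le\sqrt{2r\lambda_k}(\sqrt n+\sqrt m)$.

Take $T=\bm\Sigma^{1/2}K_k$ and $u^2=M+\log(nm)\le2M$, and use a union bound over $k\le nm$. With probability at least $1-e^{-M}$, the Hessian form is at most $\lambda_k(1+C\sqrt{M/p})^2\le(1+\delta)\lambda_k$ on every $K_k$.

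\smallskip
\noindent{\bf Lower bound}

We follow the small-ball method of~\cite{km}. A family of sets defined by one polynomial inequality of bounded degree with $N$ real parameters has VC dimension $O(N)$~\cite{gj}. Writing $\D$ as a product of two factors, we see that the sets $\{\A:\langle\A,\D\rangle^2>t\}$, with $\rank(\D)\le2r$ and $t\ge0$, have VC dimension at most $CM$. By the VC uniform law of large numbers~\cite[Section~8.3]{vershynin} and the bounded differences inequality, with probability at least $1-e^{-M}$ their empirical and true probabilities all differ by at most $\eta=C\sqrt{M/p}$.

Normalize $\D$ so that $\langle\D,\bm\Sigma\D\rangle=1$, and let $\zeta$ be standard normal. For every $R>0$,
\[
\frac1p\sum_i\langle\A_i,\D\rangle^2\ge\int_0^R\mathbb P(\zeta^2>t)\,dt-R\eta .
\]
Choose $R$ so that the integral is at least $1-\delta/2$, and then $C_\delta$ so that $R\eta\le\delta/2$. The right side is then at least $1-\delta\ge(1-\delta)\lambda_{nm}\|\D\|_F^2$.
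\end{proof}

Suppose, for instance, that $\bm\Sigma$ is the identity plus any positive semidefinite operator of rank $k\ge1$, and that $y_i=\langle\A_i,\Xs\rangle$ with $\rank(\Xs)\le\rs$. Taking $\delta=1/3$ gives $\beta_{k+1}\le2\alpha$ when $k<nm$. By Corollary~\ref{cor:outliers}, the landscape with $r=\rs+k$ is benign with high probability from $O((\rs+k)(n+m))$ measurements. Neither the number of columns nor the number of measurements depends on the strength of the correlations.

\section{Conclusion}
\label{sec:conc}

We have determined how the restricted Hessian spectrum of $f$ controls the landscape of $f(\U\V^\top)$ and the index of its saddles. The resulting threshold contains the theorem of~\cite{li} and its sharp form \eqref{eq:known}, and it remains effective when some eigenvalues are arbitrarily large. Two boundary questions are left open. For a general profile we do not decide the case $\theta=\Theta_\ell$, although Corollaries~\ref{cor:index} and~\ref{cor:outliers} leave no gap. For quadratic costs with a prescribed spectrum, we locate the critical number of columns only to within one. As in~\cite{li}, the results concern exact critical points and do not give convergence rates.

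\begin{thebibliography}{99}
\bibitem{bm} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol. 95, 2003.
\bibitem{li} S. Li, Q. Li, Z. Zhu, G. Tang, and M. B. Wakin, ``The global geometry of centralized and distributed low-rank matrix recovery without regularization,'' arXiv:2003.10981, 2020.
\bibitem{zhu} Z. Zhu, Q. Li, G. Tang, and M. B. Wakin, ``Global optimality in low-rank matrix optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018.
\bibitem{ha} W. Ha, H. Liu, and R. F. Barber, ``An equivalence between stationary points for rank constraints versus low-rank factorizations,'' arXiv:1812.00404, 2018.
\bibitem{zhang} R. Y. Zhang, ``Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime,'' arXiv:2104.10790.
\bibitem{opy} W. Ouyang, T. K. Pong, and M.-C. Yue, ``Burer-Monteiro factorizability of nuclear norm regularized optimization,'' arXiv:2505.00349, 2025.
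\bibitem{mz} A. D. McRae and R. Y. Zhang, ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381, 2026.
\bibitem{mcrae} A. D. McRae, ``Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements,'' arXiv:2609.06146, 2026.
\bibitem{dist} Z. Zhu, Q. Li, X. Yang, G. Tang, and M. B. Wakin, ``Distributed low-rank matrix factorization with exact consensus,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{tkb} M. Trager, K. Kohn, and J. Bruna, ``Pure and spurious critical points: A geometric study of linear networks,'' arXiv:1910.01671, 2019.
\bibitem{lb} H. Liu and R. F. Barber, ``Between hard and soft thresholding: Optimal iterative thresholding algorithms,'' arXiv:1804.08841, 2018.
\bibitem{lmpv} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
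\bibitem{km} V. Koltchinskii and S. Mendelson, ``Bounding the smallest singular value of a random matrix without concentration,'' \emph{Int. Math. Res. Not.}, 2015.
\bibitem{gj} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol. 18, pp. 131--148, 1995.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
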